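# Resolution, Bit Depth and Spatial Concordance: Minimax Exponents for Smooth Digitized Images

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we determine how accurately the spatial concordance correlation coefficient can be estimated from two digital images. The scene is a separable bivariate Gaussian Matérn field on the unit square, with known non-integer smoothness $\nu>1$. It is sampled without noise at $N$ pixels and rounded with step $q$. When $N$ is a power of $1/q$, the minimax error for the concordance is
$$N^{-1/2}+(q/N)^{1/(\nu+2)}+q.$$
For the standard deviations, which determine the accuracy factor of the coefficient, the minimax error for all $N$ and $q$ is
$$N^{-1/2}+(q/N)^{1/(\nu+2)}+q^{1/2}N^{-1/(2\nu+2)}+q^{\nu}.$$
Both statements hold up to an arbitrarily small loss in the exponent. In particular, no estimator is consistent at a fixed bit depth. The estimators use the pixels that lie close to a rounding threshold and the roughness of the contours between gray levels.

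## 1. Introduction

Agreement between two instruments is commonly summarized by the concordance correlation coefficient of Lin (1989), which multiplies a correlation by a factor that penalizes differences in calibration. Vallejos et al. (2020) extended it to a spatial concordance correlation coefficient (SCCC). They studied its maximum likelihood estimator under increasing domain sampling and used it to compare two cameras pointed at one forest canopy. Later developments are reviewed by Vallejos (2026). A better camera, however, does not enlarge the scene. It supplies more pixels or more gray levels, and one would like to know what each of these is worth.

For exact observations on a fixed domain, the theory is well developed (Zhang, 2004; Velandia et al., 2017; Bevilacqua et al., 2019). Independent Gaussian measurement error, or a nugget, slows the rate for the Matérn scale parameter in the plane from $N^{-1/2}$ to $N^{-1/(2\nu+2)}$ (Tang et al., 2021). Castruccio (2026) gave a general efficiency theory for both cases.

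Rounding is a deterministic function of the field and is not covered by these results. It has been analyzed for diffusions by Delattre and Jacod (1997) and Rosenbaum (2009), who obtained the rate $N^{-1/2}+q$. For smooth planar fields, Cotsakis et al. (2023) estimated perimeters from pixelated excursion sets, and Azaïs et al. (2025) estimated anisotropy from one contour. We know of no minimax rates for covariance parameters of a rounded differentiable field.

In this paper we obtain the minimax exponents for the SCCC and for the standard deviations, under a separable Matérn model with known non-integer $\nu>1$. The first problem has three regimes and the second has four. The results carry over to Wendland covariances that are equivalent to a Matérn covariance.

Several earlier ideas enter the proofs. That oversampled quantized data are more informative than a white noise model suggests is known from signal reconstruction (Thao and Vetterli, 1994). The length $N^{-1/(\nu+1)}$ is familiar from boundary estimation with random designs (Korostelev and Tsybakov, 1993). We also use generalized quadratic variations (Istas and Lang, 1997), Rice formulas (Azaïs and Wschebor, 2009), finite range decompositions (Bauerschmidt, 2013), and algorithms that read few of their inputs (Schramm and Steif, 2010). The main new difficulty is bias. At the informative scale the reconstruction error is nearly as large as the signal, and it depends on the field and on the arithmetic of the grid.

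## 2. Preliminaries and Notation

Let $Z=(X,Y)^\top$ be a centered Gaussian field on $D=[0,1]^2$ with covariance function $\Sigma R(\mathbf h)$. Here $R$ is the Matérn correlation with spectral density proportional to $(1+|\omega|^2)^{-\nu-1}$. Throughout, $\nu>1$ is known and is not an integer, and $m=\lceil\nu\rceil$. The matrix $\Sigma$ ranges over the set $\mathcal P$ of covariance matrices with eigenvalues in $[1/A_0,A_0]$, where $A_0\ge4$ is fixed.

Write $\sigma_i^2=\Sigma_{ii}$ and $\rho=\Sigma_{12}/(\sigma_1\sigma_2)$. The SCCC is $\rho^c(\mathbf h)=\rho^cR(\mathbf h)$, where
$$\rho^c=\frac{2\Sigma_{12}}{\Sigma_{11}+\Sigma_{22}}=\rho\cdot\frac{2}{\sigma_1/\sigma_2+\sigma_2/\sigma_1}.$$

The pixels are the $N=n^2\ge4$ points of $\{\delta,2\delta,\dots,1\}^2$, with $\delta=1/n$. For a known step $q\in(0,1]$, we observe $\lfloor X(s)/q\rfloor$ and $\lfloor Y(s)/q\rfloor$ at every pixel $s$.

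**Definition 1.** Fix $\alpha\in(0,1/4]$. The minimax error $r(\vartheta)$ of a parameter $\vartheta(\Sigma)$ is the infimum of the numbers $r$ for which some estimator satisfies $\sup_{\Sigma\in\mathcal P}\mathbb P_\Sigma(|\widehat\vartheta-\vartheta|>r)\le\alpha$.

We use the following decomposition (Bauerschmidt, 2013). Let $\Upsilon$ be a real even Schwartz function with $\Upsilon(0)\neq0$ whose Fourier transform is supported in $[-1,1]$. Define $k_r$ by
$$\widehat k_r(\omega)=c\,r^{\nu+1/2}\,\Upsilon\big(r\sqrt{1+|\omega|^2}\big).$$
By the Paley–Wiener theorem, $k_r$ is smooth and supported in the disc of radius $r$. For a suitable $c$ and a white noise $\mathsf B$ on $\mathbb R^2\times(0,\infty)$, the field
$$W(s)=\int k_r(s-s')\,\mathsf B(ds',dr)$$
has covariance $R$. We write $W_L$ for the part generated by the scales $r\le L$, and $W^L=W-W_L$ for the coarse part. We represent $Z$ as $\Sigma^{1/2}$ times two independent copies of $W$, and use the same notation for $Z$, $X$ and $Y$.

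## 3. Minimax Errors for Digitized Images

Define
$$e_1=N^{-1/2}+(q/N)^{1/(\nu+2)}+q,$$
$$e_2=N^{-1/2}+(q/N)^{1/(\nu+2)}+q^{1/2}N^{-1/(2\nu+2)}+q^\nu .$$
The constants in the next two theorems do not depend on $N$ or $q$.

**Theorem 1.** In the model of Section 2, for every $\epsilon\in(0,1)$,
$$c\Big\{N^{-1/2}+(q/N)^{1/(\nu+2)}+\frac{q}{\sqrt{\log N}}+q^\nu\Big\}\le r(\rho^c)\le C_\epsilon\,e_1^{\,1-\epsilon}.$$

**Theorem 2.** In the same model, let $\vartheta$ be $\sigma_1$ or $\sigma_1/\sigma_2$. For every $\epsilon\in(0,1)$,
$$c\,e_2\le r(\vartheta)\le C_\epsilon\,e_2^{\,1-\epsilon}.$$

*Proofs.* See the Appendix.

Consequently, if $N\asymp q^{-\gamma}$ and $q\to0$, the minimax errors are $q^{\beta+o(1)}$, with the following exponents.

| Range of $\gamma$ | $\beta$ for $\rho^c$ | $\beta$ for $\sigma_1$ and $\sigma_1/\sigma_2$ |
|---|---|---|
| $0<\gamma\le2/\nu$ | $\gamma/2$ | $\gamma/2$ |
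| $2/\nu\le\gamma\le\nu+1$ | $(1+\gamma)/(\nu+2)$ | $(1+\gamma)/(\nu+2)$ |
| $\nu+1\le\gamma\le(2\nu-1)(\nu+1)$ | $1$ | $1/2+\gamma/(2\nu+2)$ |
| $\gamma\ge(2\nu-1)(\nu+1)$ | $1$ | $\nu$ |

Informally, the four rows arise as follows.

1. Rounding is negligible.
2. On a window of side $\ell$, the field departs from a polynomial by about $\ell^\nu$. This changes some gray value when $N\ell^{2}\cdot\ell^\nu/q\ge1$. Each such window counts as one observation.
3. The informative windows are narrower than the gaps between contours, so only windows on a contour inform about $\sigma_1$. Only those where contours of both images cross inform about $\rho$.
4. The roughness of a contour measures $\sigma_1/|\nabla X|$. The gradient must be read from the spacing of the contours, which limits the precision to $q^\nu$.

**Remark.** Suppose that the law of $W$ is replaced by an equivalent law. Events of sufficiently small probability under either law have small probability under the other. Hence both theorems remain true for all sufficiently small $\alpha$. By Bevilacqua et al. (2019), the planar Wendland model of order $k\ge1$ with shape parameter above $k+5/2$ is equivalent to a multiple of the Matérn model with $\nu=k+1/2$. Thus, the model in Theorem 1 of Vallejos et al. (2020) is covered when its shape parameter exceeds $7/2$. Its transitions occur at $\gamma=4/3$, $5/2$ and $5$.

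## 4. Inference

Both estimators depend on a length $\ell$, specified below. Put
$$\eta=\ell^{\epsilon},\qquad H=\eta^{-2},\qquad \lambda=\eta^{K_1}.$$
The constants $K_0,K_1,K_2$ are chosen large, in this order, depending only on $\nu$. Then $\epsilon$ is taken small, and finally an integer $M$ is taken large. An estimator is set to zero whenever it is undefined.

Let $d\in\{1,2\}$, and let $f$ be a function on a block $s_0+[0,10L]^d$. Suppose that $\chi(s,t)=1\{t\le f(s)\}$ is observed on a rectangular lattice in $\mathbb R^{d+1}$. Given a polynomial $P$ of degree less than $m$, we use the coordinates
$$v=(s-s_0)/L,\qquad y=\{t-P(s)\}/L^\nu .$$
The lattice points with $(v,y)\in[0,10]^d\times[-H,H]$ are called *nodes*. The set $v\in[5,6]^d$ is the *pilot region*.

**Definition 2.** The polynomial $P$ is *certified* if

- the nodes are $\lambda$-dense in $[0,10]^d\times[-H,H]$, and
- at the nodes over the pilot region, $\chi=1$ when $y\le-1/\eta$ and $\chi=0$ when $y\ge1/\eta$.

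The *pilot* of the block is the first certified polynomial, if there is one, in a fixed enumeration of the polynomials with rational coefficients.

The pilot depends only on the data in the pilot region. Given a pilot, fact (F4) of the Appendix provides local weights $a_z(v,y)$, indexed by the nodes, that reproduce polynomials of degree less than $M$. The *decoded indicator* is
$$\widehat\chi(v,y)=\sum_z a_z(v,y)\chi(z).$$
Although $\chi$ is discontinuous, its conditional moments are smooth functions of position. The decoded indicator therefore has almost exactly the right moments.

For the first estimator, take $\ell=e_1$ and $L=\ell\eta^{-K_2}$. Pack $D$ with a square array of blocks, and apply Definition 2 to $X$ and to $Y$ with the lattice $\delta\mathbb Z^2\times q\mathbb Z$. Let $\mathcal S$ be the set of blocks in which both images have a pilot. For image $i$, put
$$\widehat y_i(v)=\int_{-H}^H\widehat\chi_i(v,y)\,dy-H .$$
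Let $\Delta$ be the $M$th forward difference with step $(\eta,0)$. Let $v_0=(3/2,3/2)$ and $v_1=v_0+(c_1\eta,0)$, with $c_1>0$ small. We define
$$\widehat\Sigma_{ik}=\frac1{c_\eta|\mathcal S|}\sum_{\mathcal S}\Delta\widehat y_i(v_0)\,\Delta\widehat y_k(v_1),$$
where $c_\eta$ is the covariance of the same two differences of the field $v\mapsto L^{-\nu}W_L(Lv)$.

**Proposition 1.** There is $C=C(\nu)$ such that, for small $\epsilon$, $\max_{i,k}|\widehat\Sigma_{ik}-\Sigma_{ik}|\le\eta^{-C}\ell$ with probability tending to one as $\ell\to0$, uniformly on $\mathcal P$.

## 5. A Local Approach along Contours

Suppose now that $N>q^{-(\nu+1)}$, and take
$$\ell=\max\{N^{-1/(\nu+1)},\,q^{2\nu-1}\}\le q .$$
Write $s=(u,w)$. Fix $c_0>0$ and a rectangle $I\times J\subset D$ on which, with probability at least $1-\alpha/4$ for every $\Sigma$,
$$|\partial_wX|\ge4c_0,\qquad|\nabla X|\le1/(4c_0).\tag{1}$$
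Shrink $I$ so that $|I|\le c_0^2|J|/10$. Let $\phi$ be a smooth probability density supported in the middle fifth of $J$.

In the first pixel column of the rectangle, take the two pixels nearest to the outer quartiles of $J$. Let $\mathcal T$ be the set of levels $t\in q\mathbb Z$ that separate their values. These pixels also reveal the sign of $\partial_wX$. We describe the positive case; the other is symmetric.

For $t\in\mathcal T$, the contour $\{X=t\}$ is a graph $w=g_t(u)$ over $I$, and the image reveals $1\{w\le g_t(u)\}$ on $\delta\mathbb Z^2$. Thus, Definition 2 applies to $g_t$ with $d=1$. We shall estimate $\sigma_1\phi/\partial_wX$ at points of each contour. Multiplying by $q$ and adding over $t$ gives a Riemann sum for $\sigma_1\int\phi=\sigma_1$.

**Choice of scale.** No term of this sum may be dropped, so larger windows are needed where the contour is badly aligned with the grid. Let $L_j=\ell^{1/2}\eta^j$ and $j_{\max}=\lfloor1/(2\epsilon)\rfloor$.

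Fill $I$ with intervals of length $L_0$ whose left endpoints are $10L_0$ apart, keeping them $10L_0$ away from the ends of $I$. These have generation $0$. Fill each interval of generation $j\le j_{\max}$ with intervals of length $L_{j+1}$ whose left endpoints are $10L_{j+1}$ apart. Let $U$ be the set of left endpoints of the last generation.

To an interval $[a,a+L_j]$ attach the block $[a,a+10L_j]$. Its pilot region is at distance at least $4L_j$ from all intervals of generation $j$. For $u\in U$ and $t\in\mathcal T$, let $j^*(u,t)$ be the largest $j\le j_{\max}$ such that $g_t$ has a pilot in the blocks attached to the intervals of generations $0,\dots,j$ that contain $u$. Let $P$ be the last of these pilots, $L=L_{j^*}$, and $v_u$ the coordinate of $u$.

**The local statistic.** For $h>0$ and $y=(y_0,\dots,y_m)$, let $b_i$ be $h^{-i}$ times the $i$th forward difference of $y$ at index $0$, for $0\le i<m$. Let $x$ be $h^{-\nu}$ times the $m$th difference. Define
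$$F_h(y)=F(b,x)=\Psi(b/H)\,\phi\big(P(u)+L^\nu b_0\big)\,F_0\big(x/\varsigma(b_1)\big),$$
$$\varsigma(b_1)=c_*\{1+(P'(u)+L^{\nu-1}b_1)^2\}^{\nu/2}.$$
The ingredients are as follows.

- $\Psi$ is smooth, equals one on $[-1/4,1/4]^m$, and vanishes outside $[-1/2,1/2]^m$.
- $c_*^2$ is the limit, as $h\to0$, of $h^{-2\nu}$ times the variance of an $m$th difference of $W$ with step $h$.
- $F_0$ is $\sqrt{\pi/2}\,|\cdot|$ convolved with a smooth kernel of order $M$ and width $\eta$, and cut off smoothly at $1/\eta$.

For a standard normal $G$, we then have
$$\mathbb EF_0(aG)=a+O(\eta^M)\tag{2}$$
uniformly for $a$ in compact subsets of $(0,\infty)$. Put
$$S(h)=\int\partial_{y_0}\cdots\partial_{y_m}F_h(y)\prod_{i=0}^m\widehat\chi(v_u+ih,y_i)\,dy .$$
Choose weights $\pi_l$, $1\le l\le M^2$, with $\sum_l\pi_l=1$ and
$$\sum_l\pi_l\,l^{\,i(\nu-m+1)+k(m-\nu)}=0\qquad(i,k\ge0,\ 0<i+k<M).\tag{3}$$
They exist because generalized Vandermonde matrices are nonsingular. Finally, let
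$$S_{u,t}=\sum_l\pi_lS(l\eta^{K_0}),\qquad\widehat\sigma_1=\frac q{|U|}\sum_{u\in U}\sum_{t\in\mathcal T}S_{u,t}.$$

**Proposition 2.** There is $C=C(\nu)$ such that, for small $\epsilon$ and all sufficiently small $\ell$, $|\widehat\sigma_1-\sigma_1|\le\eta^{-C}\sqrt{q\ell}$ with probability at least $1-\alpha/2$, uniformly on $\mathcal P$.

## 6. Discussion

In this model, pixels beyond $N\approx q^{-(\nu+1)}$ do not improve the exponent for the concordance. They continue to improve the comparison of the two standard deviations until $N\approx q^{-(2\nu-1)(\nu+1)}$.

It is customary to treat rounding as a nugget of variance $q^2/12$. Formally inserting this variance in the theory for independent errors suggests the exponent $(2+\gamma)/(2\nu+2)$ for $\gamma\ge2/\nu$. For the concordance, this is too pessimistic when $2/\nu<\gamma<2\nu$ and too optimistic when $\gamma>2\nu$.

The estimators were designed to establish exponents. Their constants are large, and we do not propose them for routine use.

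## 7. Future Work

We have not removed the loss $\epsilon$, and the bounds of Theorem 1 do not match when $N$ is exponentially large in $1/q$. Integer or unknown smoothness and non-separable models also remain to be treated. Another question is how much sensor noise, added before rounding, is needed to recover the rates for a nugget.

## Appendix

### A.1. Conventions and standard facts

We write $a\lesssim b$ for $a=O(\eta^{-C}b)$. A function is *tame* if its derivatives of order $j$, up to any order fixed in advance, are $O(\eta^{-C(1+j)})$. The exponents $C$ never depend on $\epsilon$ or $M$, although the implied constants may.

An event has *overwhelming probability* if its complement has probability $O(\ell^p)$ for every $p$. The summands in our estimators are bounded by powers of $1/\ell$, so such complements can be ignored when computing their moments. We write $\kappa_\omega$ for the uniform density on $[-\omega,\omega]$.

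**(F1)** The reproducing kernel Hilbert space of $R$ is the Sobolev space $H^{\nu+1}$. Thus, on any finite subset of $D$, $f^\top R^{-1}f\le C\|f\|^2_{H^{\nu+1}(D)}$. In particular, on $D$ the field $X$ is the sum of a nondegenerate Gaussian constant and an independent field.

**(F2)** The part of $W$ generated by the scales in $(L/2,L]$ has a covariance supported in the disc of radius $2L$, with $j$th derivatives $O(L^{2\nu-j})$. Since $\nu$ is not an integer, $R(z)=R_0(z)+|z|^{2\nu}R_1(z)$ with $R_0,R_1$ smooth. Hence, for $L'\in\{L,\eta L\}$, the covariance of $L^{-\nu}W_{L'}(L\,\cdot)$ on bounded sets is
$$T_0(z)+|z|^{2\nu}R_1(Lz),\qquad T_0\text{ tame}.\tag{A.1}$$
Indeed, $T_0$ is bounded, its derivatives of order $j>2\nu$ are $O(\eta^{-j})$, and interpolation bounds the others.

The spectral density of $W_L$ is at least $c\min(L,1/|\omega|)^{2\nu+2}$. Comparison with a smooth positive definite function supported in a disc of radius $a\le L$ shows that its covariance matrix at $a$-separated points is at least $ca^{2\nu}$ times the identity.

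**(F3)** Consider a field generated by the noise in any given set, and let $\ell^2\le L\le1$. By the inequalities of Dudley and Borell, the following bounds have overwhelming probability.

- Its $C^{\nu-\epsilon/2}(D)$ norm is at most $\log(1/\ell)$.
- If it uses only scales $r\le L$, its derivatives of order $j<\nu$ are at most $L^{\nu-j}\log(1/\ell)$.
- The derivatives of $Z^L$ of any fixed order $j>\nu$ are at most $L^{\nu-j}\log(1/\ell)$.

**(F4)** (Wendland, 2005, Theorem 3.14.) Let a finite set be $\lambda$-dense in a box with sides at least one. For each $M$ and small $\lambda$, there are weights $a_z(x)$ such that $\sum_za_z(x)p(z)=p(x)$ for all polynomials $p$ of degree less than $M$, $\sum_z|a_z(x)|\le C$, and $a_z(x)=0$ for $|z-x|>C\lambda$. The constant depends only on $M$ and the dimension. We choose the weights measurably in $x$.

### A.2. Lower bounds

Let $\Sigma^0$ have entries $\Sigma_{11}^0=1$, $\Sigma_{12}^0=1/2$ and $\Sigma_{22}^0=2$. Fix a smooth $\psi\ge0$, supported in $(-1,1)^2$, whose integer translates add up to one. Put
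$$p_j=\min\{1,\ 2^{-j}/q,\ \max(1,N4^{-j})2^{-j\nu}/q\},\qquad \mathcal I_k=\sum_{j\ge0}\min(4^j,N)\,p_j^k .$$

**Lemma 1.** Let $k\in\{1,2\}$, and obtain $\Sigma^\pm$ from $\Sigma^0$ by adding $\pm\theta$ to $\Sigma_{1k}$. For small $\theta$, the Kullback–Leibler divergence between the two laws of the images is at most $C\theta^2\mathcal I_k$.

*Proof.* We represent the two models so that they differ only in the laws of certain signs, and then compute the images from few of these signs.

*Representation.* By (F2), on $|z|\le2$ we have $R(z)=\sum_{j\ge0}4^{-j\nu}r_j(2^jz)$. The $r_j$ are supported in $|z|\le4$, and their derivatives are bounded uniformly in $j$.

Let $B$ be the disc of radius $6$, and let $\mathcal K=H^p_0(B)$ for an integer $p>\nu+3$. The Gaussian field with reproducing kernel Hilbert space $\mathcal K$ is continuous and vanishes outside $B$. The kernels $\psi(x)r_j(x-x')$ are bounded in $\mathcal K\otimes\mathcal K$.

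Fix $c>0$. For $Q=(j,i)$ with $i\in\{0,\dots,2^j\}^2$, and for small $\theta$, we can therefore take independent Gaussian pairs $(\xi_Q,\xi'_Q)$ of such fields with cross-covariance $\pm\theta c^{-2}\psi(x)r_j(x-x')$. Set
$$\Xi(s)=c\sum_Q2^{-j\nu}\xi_Q(2^js-i),$$
and define $\Xi'$ likewise. Their cross-covariance on $D$ is $\pm\theta R$.

The covariance of $\Xi$ is at most $Cc^2R$ in the positive definite order. To see this, take $f_Q\in\mathcal K$ and let $f_j=\sum_i2^{-j\nu}f_Q(2^j\cdot-i)$. Bounded overlap gives
$$4^{j(\nu+1)}\int(1+4^{-j}|\omega|^2)^p|\widehat f_j|^2\,d\omega\le C\sum_i\|f_Q\|_{\mathcal K}^2 .$$
Moreover, $\sum_j4^{-j(\nu+1)}(1+4^{-j}|\omega|^2)^{-p}\le C(1+|\omega|^2)^{-\nu-1}$. The Cauchy–Schwarz inequality yields $\|\sum_jf_j\|^2_{H^{\nu+1}}\le C\sum_Q\|f_Q\|^2_{\mathcal K}$, which is the claim.

For small $c$, we may thus write, at the pixels,
$$Z=Z'+c(\zeta_1,\zeta_2)^\top+\begin{cases}\big((\Xi+\Xi')/\sqrt2,\ 0\big)^\top,&k=1,\\ (\Xi,\Xi')^\top,&k=2.\end{cases}$$
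Here $\zeta_1,\zeta_2$ are independent standard normal variables, the three terms are independent, and the Gaussian vector $Z'$ has the same law in both models.

Reveal $Z'$, $\zeta_1$, $\zeta_2$, and every $\xi_Q$ and $\xi_Q'$ up to sign. These data have the same law in both models, because reversing the $\xi'_Q$ exchanges the models. Given these data, the pairs of signs are independent, and each single sign is uniform.

In singular value coordinates, the log-likelihood ratio of the pair $Q$ is
$$\mathcal L_Q=\sum_l\frac{2\varrho_l}{1-\varrho_l^2}G_lG_l',\qquad\sum_l\varrho_l^2\le C\theta^2,$$
where $(G_l,G'_l)$ are independent standard normal pairs with correlations $\pm\varrho_l$. Thus, $\|\mathcal L_Q\|_4\le C\theta$. The conditional divergence of the two signs together is $\mathcal L_Q\tanh(\mathcal L_Q/2)\le\mathcal L_Q^2/2$.

*Reading the signs.* Proceed through $j=0,1,\dots$. For each image and pixel, consider the interval centered at the sum of the free terms $Z'$, $c\zeta$ and the terms of levels below $j$. Its half-length is the sum of the absolute values of the remaining terms. Call the pixel *active* if this interval meets $q\mathbb Z$. Read the sign of a term of level $j$ if its supporting disc contains an active pixel of its image.

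The intervals are nested, so each decision depends only on what has already been read. Almost surely every pixel eventually becomes inactive, and its gray value is then known. By the chain rule, the divergence between the laws of the images is at most
$$\sum_Q\mathbb E\big[\mathcal L_Q^2\,1\{\text{both signs of }Q\text{ are read}\}\big].\tag{A.2}$$

Let $E_Q$ be the largest half-length at level $j$ in the disc of $Q$. Then
$$\|E_Q\|_4\le C\sum_{l\ge j}2^{-l\nu}4^{(l-j)/4}\le C2^{-j\nu}.$$
The oscillation $O_Q$ of $X$ over the pixels in this disc satisfies $\|O_Q\|_4\le C2^{-j}$. An active pixel has $\operatorname{dist}(X(s),q\mathbb Z)\le2E_Q$. Conditionally on everything except $\zeta_1,\zeta_2$, the probability that the disc contains an active pixel of $X$ is therefore at most
$$C\min\{1,\ (O_Q+E_Q)/q,\ \max(1,N4^{-j})E_Q/q\}.$$
This has $L^4$ norm at most $Cp_j$. For $k=2$, the same holds for $Y$, and the two events are conditionally independent.

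By Hölder's inequality, each term of (A.2) is at most $C\theta^2p_j^k$. At most $C\min(4^j,N)$ discs of level $j$ contain a pixel. ∎

**Lemma 2.** Under $\Sigma^0$, if $0<\theta\le cq^\nu$, the laws of the images of $(X,Y)$ and of $(X/(1+\theta),Y)$ are at total variation distance less than $1/2$.

*Proof.* Let $\bar X(s)=\sum_i\psi(s/a-i)X(ai)$ with $a=c_2q$. This function interpolates $X$ at $O(q^{-2})$ knots. For small $c_2$, we have $\sup_D|\bar X-X|\le q/4$ with probability at least $0.9$.

Let $\Gamma$ be smooth and nondecreasing, with $\Gamma(x+1)=\Gamma(x)+1$ and $\Gamma=0$ on $[-1/4,1/4]$. Put $V=q\Gamma(\bar X/q)$. On the above event, $t\le X<t+q$ with $t\in q\mathbb Z$ implies $t\le V\le t+q$. Hence $(X+\theta V)/(1+\theta)$ has the same image as $X$.

It remains to compare $(X+\theta V,Y)$ with $(X,Y)$ on the pixels and knots. The map between them is a diffeomorphism. It acts increasingly on each knot coordinate, and shifts the other coordinates by functions of the knots. By a change of variables, Gaussian integration by parts and (F1), the divergence is at most
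$$C\theta^2\,\mathbb E\|V\|^2_{H^{\nu+1}(D)}+\sum_{\text{knots}}\mathbb E\big[\theta\Gamma'-\log(1+\theta\Gamma')\big].$$
The sum is $O(\theta^2q^{-2})$.

The derivatives of $\bar X$ of order $j\ge1$ are Gaussian with standard deviation $O(q^{1-j})$. Thus, $\mathbb E\|V\|^2_{H^j(D)}\le Cq^{2-2j}$, and interpolation gives $\mathbb E\|V\|^2_{H^{\nu+1}(D)}\le Cq^{-2\nu}$. Pinsker's inequality completes the proof. ∎

*Proof of the lower bounds in Theorems 1 and 2.* If two laws are at total variation distance less than $1/2$, the minimax error is at least half the distance between the parameter values. We have
$$\min(4^j,N)p_j\le\min\{4^j,\ 2^j/q,\ N2^{-j\nu}/q\},$$
$$\min(4^j,N)p_j^2\le q^{-2}\min(1,N4^{-j}).$$
Summing gives
$$\mathcal I_1\le C\min\{(N/q)^{2/(\nu+2)},\ N^{1/(\nu+1)}/q\},\qquad \mathcal I_2\le Cq^{-2}\log N .$$
The divergence in Lemma 1 is also at most $CN\theta^2$, as it is for unrounded data. The perturbations in Lemma 2, and in Lemma 1 with $k=1$, change each of $\sigma_1$, $\sigma_1/\sigma_2$ and $\rho^c$ by at least $c\theta$. The perturbation with $k=2$ does so for $\rho^c$. Each term of the lower bounds follows by choosing $\theta$ to be a small multiple of that term. ∎

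### A.3. Pilots and decoding

**Lemma 3.** Let $x\in\mathbb R$, $\omega>0$ and $a\ge2\delta$.

(a) The probability that no pixel of a given square of side $a$ has $\operatorname{dist}(X(s)-x,q\mathbb Z)\le\omega$ is at most $C\{q\delta^2/(\omega a^2)+q^2/a^2\}$.

(b) Fix $C_0$ and consider a strip $I'\times J$ with $|I'|=a$. The probability that every pixel column of the strip contains a pixel with $|X(s)-x|\le C_0\delta$, while no pixel has $|X(s)-x|\le\omega$, is at most $C\delta^2/(a\omega)$.

*Proof.* By (F1), it suffices to bound the expected measure of the set of exceptional $x$. In (a) we use normalized measure on $\mathbb R/q\mathbb Z$.

Let $\mu$ be the empirical distribution of the $n_0$ values $X(s)$. Since $1-R(z)\ge c|z|^2$ for $|z|\le2$,
$$\mathbb E|\widehat\mu(\xi)|^2\le n_0^{-2}\sum_{s,s'}e^{-c\xi^2|s-s'|^2}\le Cn_0^{-1}\{1+(\xi\delta)^{-2}\}.$$

In (a) we may assume $\omega<q$. The periodization of $\mu*\kappa_\omega$ vanishes at exceptional points. By Parseval's identity, their measure is at most
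$$\sum_{k\ne0}|\widehat\mu(2\pi k/q)|^2\min\{1,q/(\omega|k|)\}^2.$$
Its expectation is at most $Cn_0^{-1}(q/\omega+q^2/\delta^2)$, and $n_0\asymp a^2/\delta^2$.

In (b) we may assume $\omega<C_0\delta$. At exceptional points, $\mu*\kappa_\omega=0$ and $\mu*\kappa_{C_0\delta}\ge c$. By Plancherel's identity, their expected measure is at most
$$\frac C{n_0}\int\{1+(\xi\delta)^{-2}\}\min\{|\xi|\delta,\,1,\,|\xi\omega|^{-1}\}^2d\xi\le\frac C{n_0\omega},$$
and $n_0\asymp a/\delta^2$. ∎

**Lemma 4.** In Definition 2, put $\tau=L^\nu/\eta$, and let $T$ be a polynomial of degree less than $m$.

(a) If $|f-T|\le\tau$ on the pilot region and $P$ is certified, then $|P-T|\le C\tau$ on the block.

(b) Suppose that $|f-T|\le\tau/2$ and $|\nabla(f-T)|\le\tau/L$ on the block. If the points $\big(v,\{t-f(s)\}/L^\nu\big)$ arising from the lattice are $\eta^2\lambda$-dense in $[0,10]^d\times[-2H,2H]$, then a pilot exists.

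*Proof.* (a) Every point of the pilot region is within $C\lambda L$ of a lattice site $s$ in that region that carries a level $t\in[P(s)-2\tau,P(s)-\tau]$. There $f(s)\ge t$, so $P(s)-T(s)\le3\tau$. Similarly, $T-P\le3\tau$ on another such net. By Markov's inequality for polynomials, $|P-T|\le6\tau$ on the pilot region. Equivalence of norms on polynomials gives the claim.

(b) Passing from the coordinates based on $f$ to those based on $T$ is a map with Lipschitz constant at most $2/\eta$. Thus, every polynomial close enough to $T$ is certified. ∎

**Lemma 5.** Condition on a $\sigma$-field that determines the pilots, and let $k\le m+1$. Suppose that $\chi_1(x_1),\dots,\chi_k(x_k)$ are the sign indicators of a conditionally Gaussian vector. Assume that, within distance $O(\lambda)$ of the given points, its mean and covariance are tame functions of $(x_1,\dots,x_k)$, and its least eigenvalue is $\gtrsim1$. Assume also that the exponents in these bounds do not depend on $K_1$. Then, for large $K_1$, conditionally,
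$$\Big|\mathbb E\prod_i\widehat\chi_i(x_i)-\mathbb E\prod_i\chi_i(x_i)\Big|\lesssim\eta^M .$$

*Proof.* Differentiating the Gaussian density shows that the orthant probability $\Pi=\mathbb E\prod_i\chi_i(x_i)$ is tame. The first expectation equals $\sum\prod_ia_{z_i}(x_i)\,\Pi(z_1,\dots,z_k)$. By (F4) and Taylor's formula, the error is $O(\lambda^M\eta^{-C(1+M)})$. Take $K_1\ge C+1$. ∎

### A.4. Proof of Proposition 1

By (F3), the Taylor polynomials of $X$ and $Y$ satisfy the two bounds of Lemma 4(b) in every block. Apply Lemma 3(a), with $a=\eta^3\lambda L$ and $\omega=\eta^3\lambda L^\nu$, to squares covering the block and to the multiples $x$ of $\omega$ with $|x|\le3HL^\nu$.

Since $q\delta^2\le\ell^{\nu+2}$ and $q\le\ell$, a block is outside $\mathcal S$ with probability $O(\eta^{-C}(\ell/L)^2)$, where $C$ does not depend on $K_2$. Choose $K_2$ so that this is at most $\eta$ and $a\ge2\delta$. Then $|\mathcal S|\ge cL^{-2}$ with probability tending to one.

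Call $v\in[1,2]^2$ the working square of a block. Delete the noise at scales $r\le L$ located within distance $L$ of a working square. Let $\mathcal F$ be the $\sigma$-field of the remaining noise, and $Z'$ the field that it generates.

We have $Z=Z'$ on all pilot regions, so $\mathcal S$ and the pilots are $\mathcal F$-measurable. On a working square, $Z'=Z^L$ and $Z-Z'=Z_L$. These fine parts are independent of $\mathcal F$ and independent across blocks.

Work on the event that $Z'$ and $Z^L$ satisfy (F3). By Lemma 4(a), the function $L^{-\nu}(Z_i'-P_i)$ of $v$, and all the derivatives that we need, are $O(1/\eta)$ on the working square. The two stencils are $c_1\eta$ apart. By (F2), Lemma 5 applies to any one stencil point, and to any pair of points from different stencils.

If $\widehat\chi_i$ is replaced by $\chi_i$, then $\widehat y_i$ becomes $L^{-\nu}(Z_i-P_i)$ truncated at $\pm H$. The truncation is inactive with overwhelming conditional probability. The $M$th difference of the conditional mean is $O(\eta^{M-1})$. Therefore,
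$$\big|\mathbb E[\Delta\widehat y_i(v_0)\Delta\widehat y_k(v_1)\mid\mathcal F]-c_\eta\Sigma_{ik}\big|\lesssim\eta^M .$$

The two differences that define $c_\eta$ have variance at least $c\eta^{2\nu}$, by (F2). Their mean squared distance is at most $Cc_1^2\eta^{2\nu}$, by the spectral representation. Thus, $c_\eta\ge c\eta^{2\nu}/2$ for small $c_1$.

The summands are conditionally independent and are $O(H^2)$. Hence $\widehat\Sigma_{ik}$ has conditional bias $\lesssim\eta^M$ and conditional standard deviation $\lesssim L\lesssim\ell$. Take $M\ge1/\epsilon$ and apply Chebyshev's inequality. ∎

### A.5. Proof of Proposition 2

Let $\mathcal E$ be the event that $X^\eta$ satisfies (1) with $2c_0$ in place of $4c_0$. Its probability is at least $1-\alpha/4-o(1)$. We work on $\mathcal E$, which is measurable with respect to every $\sigma$-field used below.

By (F3), $X$ and each field obtained from it below by deleting noise satisfy (1) with $c_0$ in place of $4c_0$. Their contours have bounded slopes and are at least $cq$ apart. The $C^{\nu-\epsilon/2}$ norms of the contours are bounded by a power of $\log(1/\ell)$.

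We also have $|\mathcal T|\le C/q$. Since the number of generations is bounded, an interval of length $a\ge\ell$ contains at most $Ca|U|$ points of $U$.

With $\omega_0=\ell^{4\nu}$, define
$$\Lambda_{u,t}=\int\phi(w)\,\kappa_{\omega_0}\big(t-X(u,w)\big)\,dw .$$
This is an average of $\phi/\partial_wX$ over the points of column $u$ at levels within $\omega_0$ of $t$. It is bounded, and it vanishes for $t\in q\mathbb Z\setminus\mathcal T$.

**Step 1: large windows are rarely used.** Fix $t$ and a block of generation $j$, and let $L=L_j$. Apply Lemma 3(b), with $a=\eta^3\lambda L$ and $\omega=\eta^3\lambda L^\nu$, to strips covering the block. Use the levels $t+x$, where $x\in\omega\mathbb Z$ and $|x|\le CHL^\nu$.

Near the contour, $X(u,w)-t$ equals $w-g_t(u)$ times a value of $\partial_wX$. Over the block, this factor varies by at most a fixed positive power of $\ell$. For small $\epsilon$, that is less than $\eta^3\lambda/H$.

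Lemma 4(b) now shows that a pilot is missing with probability $\lesssim\delta^2/L^{\nu+1}\le(\ell/L)^2$. For $j=0$ it is never missing, because $\omega\ge C_0\delta$. Since $L_{j_{\max}}\le\ell/\eta$, for every $j\le j_{\max}$ we obtain
$$\mathbb P\big(\mathcal E,\ t\in\mathcal T,\ j^*(u,t)=j\big)\lesssim(\ell/L_j)^2.\tag{A.3}$$
By (F3), only $\lesssim1/q$ fixed levels $t$ need to be considered.

**Step 2: conditional bias.** Fix $j$, and put $L=L_j$ and $L'=\eta L$. Delete the noise at scales $r\le L'$ whose first coordinate is within $2L'$ of an interval of generation $j+1$. Let $\mathcal F_j$ be the $\sigma$-field of the remaining noise, and $X'$ the corresponding field.

We have $X'=X$ on the first column and over all pilot regions of generations at most $j+1$. Thus, $\mathcal T$, the events $\{j^*=j\}$ and the pilots of generation $j$ are $\mathcal F_j$-measurable. Within $L'$ of a column of $U$, we have $X'=X^{L'}$. We claim that, on $\{j^*(u,t)=j\}$ and for large $M$,
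$$\big|\mathbb E[S_{u,t}-\sigma_1\Lambda_{u,t}\mid\mathcal F_j]\big|\le C\ell.\tag{A.4}$$
All expectations in this step are conditional on $\mathcal F_j$.

Translate $v_u$ to zero, and set
$$\mathcal X(v,y)=L^{-\nu}\big\{X\big(u+Lv,\ P(u+Lv)+L^\nu y\big)-t\big\},\qquad|v|\le\eta,\ |y|\le H .$$
Its mean is tame. To see this, split $X'$ into its Taylor polynomial at the contour point and a remainder. The remainder gives a tame term, by (F3). The polynomial gives a polynomial in $(v,y)$ of bounded degree, which is $\lesssim1$ by Lemma 4(a), and is therefore tame.

The centered part of $\mathcal X$ is $\sigma_1$ times a field with covariance (A.1), evaluated at
$$\Phi(v,y)=\big(v,\ \{P(u+Lv)-P(u)\}/L+L^{\nu-1}y\big).$$
This is a polynomial map with bounded coefficients.

For $h=l\eta^{K_0}$, we have $\int|\partial_{y_0}\cdots\partial_{y_m}F_h|\lesssim1$, and so $|S_{u,t}|\lesssim1$. By Lemma 5, we may replace $\widehat\chi$ by $1\{\mathcal X<0\}$ in $\mathbb ES(h)$, at a cost $\lesssim\eta^M$. Call the resulting expectation $\mathcal J(h)$.

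Let $V_0,\dots,V_m$ be the differences of the sequence $\mathcal X(ih,y_i)$, normalized in the same way as $b_0,\dots,b_{m-1},x$. Let $A_i=\partial_y\mathcal X(ih,y_i)$. Mollifying the indicators, integrating by parts and passing to the limit gives the signed Rice formula
$$\mathcal J(h)=\int F(b,x)\,p_V(0)\,\mathbb E\Big[\prod_{i=0}^mA_i\ \Big|\ V=0\Big]\,db\,dx,\tag{A.5}$$
where $p_V$ is the density of $V$. The Jacobians of the two normalizations cancel.

*Dependence on $h$.* Put $z_1=h^{\nu-m+1}$ and $z_2=h^{m-\nu}$. Then $h=z_1z_2$ and $h^{\nu-i}=h^{m-1-i}z_1$ for $i<m$. We show that the mean and covariance of $(V,A_0,\dots,A_m)$ are tame functions of $(z_1,z_2)$ near the origin.

We have $y_i=p_b(ih)+1\{i=m\}h^\nu x$, where
$$p_b(v)=\sum_{i<m}b_i\,v(v-h)\cdots(v-(i-1)h)/i! .$$
Apply the normalized differences to a tame function of $(v,y)$. For $i<m$, the result is an average of its $i$th derivative along the curve $y=p_b(v)$. For $i=m$, it is $z_2$ times an average of the $m$th derivative, plus $x$ times an average of the $y$-derivative. This handles the mean and the term $T_0$ of (A.1).

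For the singular term of (A.1), note that $\{\Phi(ih,y_i)-\Phi(kh,y_k)\}/h$ is tame in $(z_1,z_2)$ and has first coordinate $i-k$. The terms with $i=k$ vanish, since $2\nu>2$. Hence the singular contribution to a covariance is a tame function multiplied by one factor for each of the two variables. The factor is $h^{\nu-i}$ for $V_i$ with $i<m$, it is $h^{\nu-1}$ for each $A_i$, and it is $1$ for $V_m$. This proves tameness.

The same computation identifies the law at $z_1=z_2=0$. There all the $A_i$ equal $A=\partial_y\mathcal X(0,b_0)$, and
$$V_i=\frac{d^i}{dv^i}\mathcal X(v,p_b(v))\Big|_{v=0}\quad(i<m),\qquad V_m=xA+\sigma_1\varsigma(b_1)G,$$
with $G$ standard normal and independent of the field.

The spectral density of the normalized fine field is at least $c\eta^{2\nu+2}$ on the unit disc. Its derivatives of orders below $m$ at a point therefore have a covariance matrix with least eigenvalue $\gtrsim1$. For $i<m$, $V_i$ involves derivatives of order at most $i$ with bounded coefficients, and the coefficient of $\partial_1^i$ is $\sigma_1$. It follows that $\operatorname{Cov}(V)$ has least eigenvalue $\gtrsim1$ at the origin, and so also on a neighborhood of radius $\eta^C$.

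The Gaussian regression formulas now show that (A.5) is a tame function of $(z_1,z_2)$ on this neighborhood, with exponent independent of $K_0$. Expand it to order $M$. By (3), the weights $\pi_l$ remove all nonconstant terms of degree less than $M$. For $K_0$ large,
$$\Big|\sum_l\pi_l\mathcal J(l\eta^{K_0})-\mathcal J(0)\Big|\lesssim\eta^M .$$

*The value at zero.* For fixed $b_0$, the map $(b_1,\dots,b_{m-1},x)\mapsto(V_1,\dots,V_m)$ is triangular, and each component is affine in its last variable with slope $A$. Let $(b^*,x^*)$ be its zero, so that $x^*/\varsigma(b_1^*)=-\sigma_1G/A$. Changing variables in (A.5) gives
$$\mathcal J(0)=\int p_{\mathcal X(0,b_0)}(0)\ \mathbb E\big[A^{m+1}|A|^{-m}F(b^*,x^*)\ \big|\ \mathcal X(0,b_0)=0\big]\,db_0 .$$

We may discard the values $b_0$ for which zero is more than $\log(1/\ell)$ standard deviations from the mean. For the other values, conditioning shifts the fine field by at most $\log(1/\ell)$ times a unit vector of its reproducing kernel Hilbert space, and it reduces the covariance. The bounds (F3) therefore persist up to constants.

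With overwhelming probability, then, $A\in[c_0,1/c_0]$, and $b^*$ is the vector of derivatives of the normalized contour. This vector is $O(1/\eta)$ by Lemma 4(a), so $\Psi(b^*/H)=1$. By (2), averaging $AF_0(-\sigma_1G/A)$ over $G$ gives $\sigma_1+O(\eta^M)$. Thus, up to an error $\lesssim\eta^M$,
$$\mathcal J(0)=\sigma_1\int\phi(w)\,p_{X(u,w)}(t)\,dw .$$
The last integral differs from $\mathbb E\Lambda_{u,t}$ by $O(\omega_0L'^{-2\nu})=O(\ell)$. This proves (A.4).

**Step 3: conditional variance.** Consider
$$\mathcal D_j=\frac q{|U|}\sum_{u\in U}\sum_{t\in\mathcal T}1\{j^*(u,t)=j\}\,(S_{u,t}-\sigma_1\Lambda_{u,t}).$$
By (A.4), its mean given $\mathcal F_j$ is $O(\ell)$.

With overwhelming probability, $\Lambda_{u,t}$ is unchanged if we restrict the integral to within $L_j$ of the contour of $X'$. Each summand then depends only on deleted noise within $CL_j$ of an $\mathcal F_j$-measurable contour point. Hence it is conditionally independent of all but $C|U|L_j(1+L_j/q)$ other summands.

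Each summand has conditional variance $\lesssim1$. By (A.3), the expected conditional variance of $\mathcal D_j$ on $\mathcal E$ is
$$\lesssim\frac{q^2}{|U|^2}\cdot\frac{|U|}q\Big(\frac\ell{L_j}\Big)^2\cdot|U|L_j\Big(1+\frac{L_j}q\Big)\le q\ell+\ell^2\le2q\ell .$$

**Step 4: the Riemann sum.** Let
$$\Theta=\frac q{|U|}\sum_{u\in U}\sum_{t\in q\mathbb Z}\Lambda_{u,t}.$$
Condition on the noise at scales above $a=q/\eta$. By Poisson summation, the conditional mean of $q\sum_t\Lambda_{u,t}$ is
$$1+\sum_{k\ne0}c_k\int\phi(w)\,e^{2\pi ikX^a(u,w)/q}\,dw,\qquad|c_k|\le1 .$$
We have $\partial_wX^a\ge c_0$. By (F3), the derivatives of $X^a$ of order $j\ge2$ are $O(a^{1-j})$. Integrating by parts $M$ times bounds the $k$th integral by $C(\eta/|k|)^M$. Thus, $\Theta$ has conditional mean $1+O(\eta^M)$.

Adding $X_a$ moves a contour point by $\lesssim a^\nu$ and changes $\partial_wX$ there by $\lesssim a^{\nu-1}$. Each $\Lambda_{u,t}$ therefore has conditional variance $\lesssim a^{2\nu-2}$. After localization as in Step 3, it is conditionally independent of all but $C|U|a^2/q$ of the $O(|U|/q)$ terms. Hence $\Theta$ has conditional variance $\lesssim a^{2\nu}\lesssim q^{2\nu}\le q\ell$.

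Finally,
$$\widehat\sigma_1-\sigma_1=\sum_{j\le j_{\max}}\mathcal D_j+\sigma_1(\Theta-1).$$
The number of terms is bounded, and Chebyshev's inequality completes the proof. ∎

### A.6. Proof of the upper bounds in Theorems 1 and 2

Since $\mathcal P$ is compact, there is nothing to prove when $\ell$ is bounded away from zero. The parameters are smooth functions of $\Sigma$, so Proposition 1 gives the error $O(e_1^{1-C\epsilon})$ for each of them. This proves Theorem 1 after renaming $\epsilon$. It also proves Theorem 2 when $N\le q^{-(\nu+1)}$, because then $e_1\le2e_2$.

If $N>q^{-(\nu+1)}$, apply Proposition 2 to both images. Since $\sqrt{q\ell}\le e_2$,
$$\eta^{-C}\sqrt{q\ell}\le(q\ell)^{1/2-C\epsilon}\le e_2^{1-2C\epsilon}.$$
Renaming $\epsilon$ completes the proof. ∎
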